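# Byzantine-Robust Decentralized Learning via Relay-then-Decode: Exact Communication up to the Spectral Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

We study networks in which the Byzantine neighbors of each benign worker have total weight at most $\delta$ and the benign subgraph has spectral gap $\gamma$. Robust aggregators such as remove-then-clip limit the distortion of benign information in these networks. We ask when the distortion can be eliminated at polynomial cost, and show that the threshold is $\delta=\gamma$. For every fixed $\epsilon>0$ and every known weighted graph, we give a deterministic polynomial-time protocol, without cryptography, that delivers any message between any two benign workers whenever $\delta\le(1-\epsilon)\gamma$. The receiver replaces the unknown benign set by the solution of a semidefinite program. At $\delta=\gamma$ the task can be impossible, and at $\delta=(1+\epsilon)\gamma$ it is NP-hard even on networks where it is possible. Below the threshold, a network with fewer than one third Byzantine workers can emulate a trusted server exactly. Its limiting error for non-convex objectives is then independent of the topology and matches the server lower bound up to a constant.

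## Introduction

Decentralized learning trains a shared model on data held by many workers, each of which talks only to its neighbors in a graph (Lian et al. 2017). Dispensing with a parameter server has a price when some workers are Byzantine. A server receives every benign gradient intact and only has to cope with the false gradients beside them. In a sparse network, the benign information itself travels through workers who may alter it.

Yang and Ghaderi (2024), following He, Karimireddy, and Jaggi (2022), measure this difficulty by the local Byzantine weight $\delta$ and the benign spectral gap $\gamma$. Their remove-then-clip aggregator replaces the unknown set of benign neighbors by a computable surrogate. It tolerates $\delta=O(\gamma^2)$ and reaches error $O(\delta\zeta^2/\gamma^2)$ under heterogeneity $\zeta$. The lower bound they compare with comes from the server model and does not involve $\gamma$. This raises a basic question: how much Byzantine weight can a sparse network carry and still be, at polynomial cost, as good as a complete one?

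In this paper, we answer the question by computing a surrogate for the entire benign set. Our contributions are as follows.

- We introduce *Relay-then-Decode (RTD)*, which gives every pair of benign workers an error-free channel in polynomial time when $\delta\le(1-\epsilon)\gamma$. There is no restriction on the degrees, on the size of $\gamma$, or on the number of Byzantine workers.
- We prove that this threshold is sharp, both information-theoretically and computationally. Without a spectral condition, no efficient protocol attains even a constant fraction of each network's optimal tolerance, unless $\mathrm P=\mathrm{NP}$.
- When at most a fraction $\beta<1/3$ of the workers are Byzantine, we obtain identical models at all benign workers and limiting error $O(\beta^2\zeta^2)$, with no dependence on $\gamma$.

## Related Work

Most work on Byzantine-robust decentralized learning modifies the local averaging step. He, Karimireddy, and Jaggi (2022) clip at a radius that depends on the benign set, and Yang and Ghaderi (2024) make the radius computable. In our normalization, Gaucher, Dieuleveut, and Hendrikx (2025) give a practical rule for $\delta<\gamma/4$. They also show that, with no bound on the number of Byzantine workers, robust averaging can be impossible at $\delta=\gamma/2$. Peng et al. (2026) obtain topology-independent error under the weaker label-poisoning attack, and Zhang et al. (2026) identify attackers statistically. None of these methods delivers benign messages exactly.

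Exact communication has been studied in distributed computing since Dolev (1982). Koo (2004) introduced locally bounded faults and an efficient propagation rule, but that rule stalls two hops from the sender on graphs of girth at least five. Building on Pelc and Peleg (2005), Pagourtzis, Panagiotakos, and Sakavalas (2017) characterize feasibility on known graphs by a cut condition. Their protocol is exponential, and they show that its decision rule is NP-hard. Our hardness results apply to arbitrary interactive protocols, which need only be correct on feasible instances.

A related line of work bounds the total number of faults and gives up on some benign workers (Dwork et al. 1988). On expanders, Upfal (1994) tolerates linearly many faults with exponential computation, and Augustine, Dufoulon, and Pandurangan (2024) tolerate $o(n/\log n)$ faults without knowing the topology. Bafna and Minzer (2025) efficiently tolerate linearly many faults on specially constructed networks. We take the network as given and serve every benign worker.

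Our decoder follows the sum-of-squares method of turning identifiability proofs into algorithms (Barak and Steurer 2014; Hopkins and Li 2018). It is close in spirit to the solution of unique games on expanders (Arora et al. 2008). We also borrow pairwise gossip (Boyd et al. 2006) and the derandomization of operator products by expander walks (Rozenman and Vadhan 2005; Jeronimo et al. 2022). The lower bounds combine the covering argument of Fischer, Lynch, and Merritt (1986) with the self-reduction of Selman (1979).

## Problem Formulation

### Network Model

The workers $\mathcal V=\{1,\dots,n\}$ are the vertices of an undirected graph $\mathcal G$. They are split into a benign set $\mathcal R$ and a Byzantine set $\mathcal B$, of sizes $R$ and $B$.

**Assumption 1.** *The mixing matrix $W=[w_{ij}]$ is rational, symmetric, doubly stochastic and known to all workers. For $i\ne j$, $w_{ij}>0$ exactly when $i$ and $j$ are neighbors. Communication is synchronous, and a worker knows which neighbor sent each message.*

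**Assumption 2.** *The set $\mathcal B$ is fixed and unknown. Its members are omniscient, computationally unbounded, and free to collude and to send different messages to different neighbors.*

For $i\in\mathcal R$, let $\delta_i=\sum_{j\in\mathcal B}w_{ij}$ and $\delta_{\max}=\max_{i\in\mathcal R}\delta_i$. The Byzantine-free matrix is $\widetilde W=W_{\mathcal{RR}}+\operatorname{diag}(\delta_i)$.

**Definition 1.** *For $\gamma>0$, the set $\mathcal B$ is $(\delta,\gamma)$-admissible if $\delta_{\max}\le\delta$ and $x^\top(I-\widetilde W)x\ge\gamma\|x\|^2$ for every $x\in\mathbb R^{\mathcal R}$ whose entries sum to zero.*

The workers are given the bounds $\delta$ and $\gamma$.

### Byzantine-Robust Decentralized Learning

The goal is to minimize $f(x)=\frac1R\sum_{i\in\mathcal R}f_i(x)$, where $f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}F_i(x;\xi)$ and $f^*=\inf f>-\infty$. We use the regularity conditions of Yang and Ghaderi (2024).

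**Assumption 3.** *For all $i\in\mathcal R$ and all $x$, the function $f_i$ is $L$-smooth, $\|\nabla f_i(x)-\nabla f(x)\|\le\zeta$, and stochastic gradients are unbiased with $\|\nabla F_i(x;\xi)-\nabla f_i(x)\|\le\sigma$. Samples are independent.*

As usual, gradients are sent as bit strings and their rounding is ignored.

### Preliminary: Transmission over All Paths

**Definition 2.** *Let $s\ne r$ be a sender and a receiver. A protocol succeeds against $\mathcal B\subseteq\mathcal V\setminus\{s,r\}$ if $r$ outputs the message of $s$, whatever the workers in $\mathcal B$ do.*

The classical protocol sends a copy along every path. The receiver accepts $m$ if some permitted Byzantine set meets all paths that failed to deliver $m$. The true message is accepted. If a second value is accepted too, then two permitted sets together meet every path from $s$ to $r$. This motivates the following definition.

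**Definition 3.** *An instance $(W,s,r)$ is $\delta$-solvable if no two subsets of $\mathcal V\setminus\{s,r\}$, each with $\delta_{\max}\le\delta$, together separate $s$ from $r$.*

This protocol uses exponentially many paths and searches exponentially many sets. Majority voting is no substitute, because almost all long paths can be corrupted when a constant fraction of each neighborhood is Byzantine.

## Proposed Robust Decentralized Learning Method: SGD-RTD

### Exact Communication via Relay-then-Decode (RTD)

Let $\epsilon\in(0,1)$ be rational and suppose $\delta\le(1-\epsilon)\gamma$. Set

$$
\theta=\frac{\epsilon}{22},\qquad \kappa=\frac{\gamma}{\theta},\qquad b=\frac{(1-\epsilon)\theta+2\theta^2}{2},\qquad \Delta=\frac{\epsilon^2}{88},
$$

$$
K=\lceil 6/\Delta\rceil\lceil\log_2 n\rceil,\qquad \omega=\frac{\Delta}{32\,n\,9^K}.
$$

Let $D$ be the least even perfect square with $D\ge 2n^3/\theta^2$.

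**Links.** A *link* is a simple path of $\mathcal G$ with distinct ends. It is *clean* if all its workers, including its ends, are benign. For a link $e$ with ends $u<v$, write $\partial_e x=x_u-x_v$.

Compute $Q=\kappa((1+\kappa)I-W)^{-1}$. For each $u<v$, the numbers

$$
\phi^{uv}_{ij}=Q_{ui}\,w_{ij}\,Q_{jv}/\kappa\qquad(i\ne j)\tag{1}
$$

form a flow of value $Q_{uv}$ from $u$ to $v$. Decompose it into cycles and at most $n^2$ simple paths $\pi$ with weights $\nu_\pi$. Discard the cycles and the paths longer than $1/(\gamma\theta)$. Make $\lfloor D\nu_\pi/2\rfloor$ copies of each remaining path, and treat the copies as distinct links.

Each worker is an end of at most $D/2$ links. We can therefore color the links greedily with $D$ colors so that links of the same color have no common end.

**Routes.** For every integer $q\ge2$ there is an explicit 8-regular multigraph on $q^2$ vertices whose nontrivial eigenvalues have absolute value at most $5\sqrt2$ (Gabber and Galil 1981; Hoory, Linial, and Wigderson 2006, Theorem 8.2). Take this graph on the $D$ colors, and let $H$ be the cube of its transition matrix. Then $H$ has at most $512$ nonzero entries per row, and $\|Hy\|^2\le\frac12\|y\|^2$ whenever the entries of $y$ sum to zero.

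A *trace* of length $k\in\{0,\dots,K\}$ starts at $s$ or $r$ and follows colors $a_1,\dots,a_k$ with $H_{a_ja_{j+1}}>0$. At step $j$ it does one of three things:

- It *skips* and stays in place.
- It *probes* the link of color $a_j$ that ends at its position, recording the link but staying in place.
- It *crosses* that link, recording it and moving to its other end.

The last two options require such a link to exist. Let $S(\tau)$ be the set of links recorded by a trace $\tau$.

A *route* is a pair $(\tau,\tau')$ of traces, from $s$ and from $r$ respectively, that end at the same worker. Its path follows the links crossed by $\tau$ and then those crossed by $\tau'$ in reverse, with loops erased. The route is *clean* if every link in $S(\tau)\cup S(\tau')$ is clean.

**The test.** Introduce a variable $z_e$ with $z_e^2=z_e$ for each link, meant to indicate that $e$ is clean. Put $z_\tau=\prod_{e\in S(\tau)}z_e$. Let $\mathcal P_v$ be the span of the $z_\tau$ over traces ending at $v$. Let $\mathcal P$ be the span of all $z_\tau$ and all $z_ez_\tau$. Write $|p|$ for the Euclidean norm of the coefficients of a multilinear polynomial $p$.

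To test a value $m$, the receiver looks for a linear functional $\widetilde{\mathbb E}$, defined on the span of products of two elements of $\mathcal P$, with the following properties.

- **(C1)** $\widetilde{\mathbb E}[1]=1$, and every monomial has value in $[-2,2]$.
- **(C2)** $\widetilde{\mathbb E}[p^2]\ge-\omega|p|^2$ for all $p\in\mathcal P$.
- **(C3)** For all $p=(p_v)_{v\in\mathcal V}$ with $p_v\in\mathcal P_v$,
$$
\frac1D\sum_e\widetilde{\mathbb E}\big[(1-z_e)(\partial_ep)^2\big]\le b\sum_v\widetilde{\mathbb E}[p_v^2]+\omega\sum_v|p_v|^2 .
$$
- **(C4)** $\widetilde{\mathbb E}[z_\tau z_{\tau'}]=0$ for every route $(\tau,\tau')$ that has not delivered $m$.

Conditions (C2) and (C3) are linear matrix inequalities, so this is a semidefinite program. The functional imitates a distribution over guesses for the clean links. Condition (C3) says that a guess rejects few links, and (C4) says that it accounts for every disagreement with $m$.

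> **Algorithm 1: RTD from $s$ to $r$**
>
> 1. All workers compute the links and routes from $W,\gamma,\epsilon$.
> 2. The sender sends a labeled copy of its message along the path of each route. A worker accepts a copy only from its predecessor on that path, and relays forward it unchanged.
> 3. The receiver tests each delivered value, using the ellipsoid method on (C1)–(C4).
> 4. It returns the first value for which a functional is found, or a default value if there is none.

For learning, let $\bar B<n/3$ be a known bound on $B$, and put $\beta=\bar B/n$. On a complete synchronous network with at most $\bar B$ Byzantine workers, binary agreement is possible in deterministic polynomial time (Garay and Moses 1998). That is, all benign workers output the same bit, which equals their input if their inputs coincide. We run this protocol over RTD and then apply the 1-center aggregator of Yi et al. (2023).

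> **Algorithm 2: SGD with RTD**
>
> Start from a common $x^0$. For $t=0,\dots,T-1$:
>
> 1. Each worker $j$ averages $M$ stochastic gradients at $x^t$ and sends the result to every other worker by RTD.
> 2. The workers run agreement on each received bit, obtaining a list $g_1,\dots,g_n$.
> 3. Each worker finds the smallest ball that is centered at an entry and contains $n-\bar B$ entries. It averages $n-\bar B$ entries of that ball to obtain $\hat g$, breaking all ties by index.
> 4. Each worker sets $x^{t+1}=x^t-\hat g/L$.

**Remark 1.** *RTD itself does not need synchrony. The proof shows that a false value never passes the test, and that the true value passes once the copies on clean routes have arrived.*

## Analysis of the Proposed SGD-RTD Method

We give two lemmas and then the main theorems. All proofs are in the Appendix. The first lemma converts the margin between $\gamma$ and $\delta$ into a margin $\Delta$ that does not depend on the size of $\gamma$.

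**Lemma 1.** *Let $\mathcal B$ be $(\delta,\gamma)$-admissible with $\delta\le(1-\epsilon)\gamma$, and let $\mathcal C$ be the set of clean links. Every $x\in\mathbb R^{\mathcal V}$ supported on $\mathcal R$ satisfies*

$$
\frac1D\sum_{e\notin\mathcal C}(\partial_ex)^2\le b\|x\|^2.\tag{2}
$$

*If its entries also sum to zero, then*

$$
\frac1D\sum_{e\in\mathcal C}(\partial_ex)^2\ge(b+\Delta)\|x\|^2.\tag{3}
$$

The second lemma says that the relaxation cannot reject all clean routes.

**Lemma 2.** *In the setting of Lemma 1, let $s,r\in\mathcal R$. Every functional satisfying (C1)–(C3) has $\widetilde{\mathbb E}[z_\tau z_{\tau'}]\ne0$ for some clean route $(\tau,\tau')$.*

Its proof places unit masses at $s$ and $r$ and runs gossip symbolically on the links that are both clean and guessed clean. The margin $\Delta$ forces the two masses to overlap within $K$ steps. Choosing the colors by an expander walk keeps the number of monomials polynomial.

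**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\delta\le(1-\epsilon)\gamma$. For all $s\ne r$, RTD succeeds against every $(\delta,\gamma)$-admissible set that avoids $s$ and $r$. It is deterministic and uses at most*

$$
\min\{n-1,\ O(\epsilon^{-3}\gamma^{-1}\log n)\}
$$

*rounds. Its total communication and computation, including preprocessing, is $n^{O(1/\epsilon^2)}$ times a fixed polynomial in the bit length of the input.*

The spectral condition can be certified from $W$ alone. For $x$ supported on $\mathcal R$, we have $x^\top(I-W)x=x^\top(I-\widetilde W)x+\sum_i\delta_ix_i^2$. If $W$ has spectral gap $\gamma_W$, the benign gap is therefore at least $\gamma_W-\delta$, and $\delta\le(\frac12-\epsilon)\gamma_W$ suffices. On good expanders of large constant degree, almost half of every benign worker's neighbors may be Byzantine.

The next theorem shows that the threshold cannot be moved. A polynomial-time protocol here is one algorithm that takes the network and the bounds as input, with preprocessing counted as in Theorem 1.

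**Theorem 2.**

*(a) For all $k\ge1$ and $n\ge2k+2$, there is an instance with $\delta=\gamma=k/n$ on which every protocol, even a randomized one, fails with probability at least $1/2$ for some message and some admissible set of size $k$.*

*(b) Fix a rational $\epsilon\in(0,1)$. Suppose a deterministic polynomial-time protocol succeeds against all $(\delta,\gamma)$-admissible sets on every $\delta$-solvable instance with $\delta=(1+\epsilon)\gamma$. Then $\mathrm P=\mathrm{NP}$.*

*(c) Fix an integer $C\ge1$. Suppose a deterministic polynomial-time protocol succeeds, on every $C\delta$-solvable instance, against all sets that have $\delta_{\max}\le\delta$ and leave the benign graph connected. Then $\mathrm P=\mathrm{NP}$.*

Thus the spectral gap marks a computational boundary. It cannot be replaced by the exact cut condition, even with an arbitrary constant loss. We finally return to learning.

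**Theorem 3.** *Let Assumptions 1–3 hold. Let $\mathcal B$ be $(\delta,\gamma)$-admissible, with $\delta\le(1-\epsilon)\gamma$ and $B\le\bar B=\beta n<n/3$. In each iteration of Algorithm 2, all benign workers obtain the same list, and its benign entries are exact. Their common iterates satisfy*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x^t)\|^2\le\frac{2L(f(x^0)-f^*)}{T}+324\beta^2\zeta^2+O\!\left(\Big(\frac1R+\beta^2\log n\Big)\frac{\sigma^2}{M}\right).\tag{4}
$$

Any other deterministic server rule can replace steps 3 and 4 and keeps its server guarantee. By Theorem 2(a), such exact emulation can fail at $\delta=\gamma$ with a single Byzantine worker.

Theorem 3 uses a global bound $\beta$, which Yang and Ghaderi (2024) do not assume. If each Byzantine worker places weight at least $1/2$ on benign workers, then $B\le2\delta R$. For $\delta<1/6$, the limiting error is then $O(\delta^2\zeta^2)$, compared with their $O(\delta\zeta^2/\gamma^2)$.

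Even a server cannot improve the order $\beta^2\zeta^2$, by the argument of Karimireddy, He, and Jaggi (2022). Give $\bar B$ workers the loss $(x-\zeta)^2/2$ and the others $x^2/2$. The first group may be benign or Byzantine, so $\nabla f(x)$ may be $x-\beta\zeta$ or $x$. One of these cases has squared error at least $\beta^2\zeta^2/4$. The larger bound $\Omega(\beta\zeta^2)$ in that work concerns mean-square heterogeneity.

## Conclusion

We showed that $\delta=\gamma$ is the sharp threshold for efficient exact communication under locally bounded Byzantine weight. Below it, with fewer than one third Byzantine workers, sparsity affects the cost of learning but imposes no loss of accuracy relative to a server. The result is theoretical: the exponent in Theorem 1 is far too large for practice, and we report no experiments. It remains open whether the cost can be made polynomial in $1/\epsilon$, and whether a combinatorial decoder can replace the semidefinite program.

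## Appendix

### Proof of Lemma 1

For a symmetric nonnegative matrix $c$, let $\Phi_c(x)=\sum_{u<v}c_{uv}(x_u-x_v)^2$. We use

$$
\Phi_c(x)=\sum_ux_u^2\sum_vc_{uv}-x^\top cx\le2\sum_ux_u^2\sum_vc_{uv}.\tag{5}
$$

Throughout, $x$ is supported on $\mathcal R$ and $\rho=\delta/\kappa\le(1-\epsilon)\theta$.

**The flows.** By its Neumann series, $Q$ is symmetric, nonnegative and doubly stochastic. Since $WQ=QW=(1+\kappa)Q-\kappa I$, the net outflow of (1) at $i$ is

$$
\frac{Q_{ui}(WQ)_{iv}-(QW)_{ui}Q_{iv}}{\kappa}=Q_{uv}(\mathbf 1_{i=u}-\mathbf 1_{i=v}).
$$

So (1) is a flow of the claimed value. Moreover, $\phi^{vu}$ is the reverse of $\phi^{uv}$, so we may read each path from either end. We first analyze the weights $\nu_\pi$ before any path is discarded or rounded.

**Unclean paths.** Let $h_{uv}=h_{vu}$ be the total weight of unclean paths between $u$ and $v$, with $h_{uu}=0$. Define

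$$
G=W_{\mathcal{RB}}Q_{\mathcal{BV}}/\kappa,\qquad Q^0=\kappa((1+\kappa)I-W_{\mathcal{RR}})^{-1},\qquad E=Q^0G.
$$

These matrices are nonnegative, with row sums at most $\rho$, $1$ and $\rho$, respectively. The benign rows of $((1+\kappa)I-W)Q=\kappa I$ give $Q_{\mathcal{RR}}=Q^0+E_{\mathcal{RR}}$. A principal block of the inverse of a positive definite matrix dominates the inverse of that block. Hence $E_{\mathcal{RR}}$ is symmetric positive semidefinite.

An unclean path from $u\in\mathcal R$ uses an arc from $\mathcal R$ to $\mathcal B$. Summing (1) over those arcs gives

$$
h_{uv}\le(Q_{\mathcal{RR}}G)_{uv}=E_{uv}+(E_{\mathcal{RR}}G)_{uv}.
$$

Extend $E$ symmetrically to $\mathcal V\times\mathcal V$, with zeros on $\mathcal B\times\mathcal B$, and put $c_{uv}=\max\{h_{uv}-E_{uv},0\}$. Then $c$ is symmetric and its benign rows sum to at most $\rho^2\le\theta^2$. By (5) and $E_{\mathcal{RR}}\succeq0$,

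$$
\Phi_h(x)\le\Phi_E(x)+\Phi_c(x)\le(\rho+2\theta^2)\|x\|^2\le2b\|x\|^2.\tag{6}
$$

**Clean paths.** For distinct $u,v\in\mathcal R$, the clean weight is $Q_{uv}-h_{uv}\ge Q^0_{uv}-c_{uv}$. We have

$$
(1+\kappa)I-W_{\mathcal{RR}}=(1+\kappa+\delta)I-\big(\widetilde W+\operatorname{diag}(\delta-\delta_i)\big).
$$

Comparing Neumann series shows that $Q^0\ge Q^1:=\kappa((1+\kappa+\delta)I-\widetilde W)^{-1}$ entrywise. The rows of $Q^1$ sum to $1/(1+\rho)$, and its eigenvalues on sum-zero vectors are at most $1/(1+\rho+\theta)$. For sum-zero $x$, (5) gives

$$
\Phi_{Q^1}(x)\ge\frac{\theta\|x\|^2}{(1+\rho)(1+\rho+\theta)}\ge(\theta-3\theta^2)\|x\|^2.
$$

Subtracting $\Phi_c(x)$, the clean paths contribute at least $(\theta-5\theta^2)\|x\|^2$.

**Discarding and rounding.** The paths with end $u$ satisfy

$$
\sum_\pi\nu_\pi\operatorname{length}(\pi)\le\sum_{v\ne u}\sum_{i\ne j}\phi^{uv}_{ij}\le\theta/\gamma.
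$$

Those longer than $1/(\gamma\theta)$ therefore have total weight at most $\theta^2$. Rounding down to multiples of $2/D$ loses at most $2n^3/D\le\theta^2$ more at $u$. By (5),

$$
\frac2D\sum_{e\in\mathcal C}(\partial_ex)^2\ge(\theta-9\theta^2)\|x\|^2=2(b+\Delta)\|x\|^2,
$$

which is (3). These steps only decrease weights, so (6) gives (2). ∎

### Proof of Lemma 2

Suppose that $\widetilde{\mathbb E}$ satisfies (C1)–(C3) and that $\widetilde{\mathbb E}[z_\tau z_{\tau'}]=0$ for all clean routes. We consider arrays $X=(X^a_v)$ of polynomials in $\mathcal P$, indexed by a color $a$ and a worker $v$. Set

$$
\langle X,Y\rangle=\frac1D\sum_{a,v}\widetilde{\mathbb E}[X_v^aY_v^a],\qquad N(X)=\langle X,X\rangle,\qquad |X|^2=\frac1D\sum_{a,v}|X^a_v|^2.
$$

By (C2), $N(X)\ge-\omega|X|^2$.

**Symbolic gossip.** Let $H$ act on the color index. If a clean link $e$ of color $a$ has ends $v$ and $u$, put

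$$
(\Gamma X)^a_v=\tfrac12z_e(X^a_v-X^a_u),
$$

and otherwise put $(\Gamma X)^a_v=0$. For every Boolean $z$, the map $\Gamma$ is an orthogonal projection. Pythagoras' identity therefore holds as an identity of multilinear polynomials. For arrays with $Y_v^a\in\mathcal P_v$, it gives

$$
N(Y)=N(\Gamma Y)+N((I-\Gamma)Y).\tag{7}
$$

Let $(U^0)^a_v=\mathbf 1_{v=s}$ and $(V^0)^a_v=\mathbf 1_{v=r}$. Obtain $U^k$ and $V^k$ by applying $(I-\Gamma)H$ to these arrays $k$ times, and put $X^k=U^k-V^k$. By induction, for $k\le K$:

- The entries at Byzantine workers vanish.
- For each $a$, $\sum_v(U^k)^a_v=\sum_v(V^k)^a_v=1$.
- The entry $(U^k)^a_v$ is a combination of monomials $z_\tau$, where $\tau$ has length $k$, runs from $s$ to $v$, records only clean links, and has last color $a$ if $k\ge1$. The same holds for $V^k$ with $r$ in place of $s$.

For the last property, the three terms of $Y_v^a-\frac12z_eY_v^a+\frac12z_eY_u^a$ correspond to skipping, probing and crossing. That property and our supposition imply $\langle U^K,V^K\rangle=0$.

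**Error terms.** Multiplication by $z_e$ or $1-z_e$ increases coefficient norms by a factor of at most $\sqrt2$. Hence $|\Gamma Y|\le\sqrt2|Y|$ and $|(I-\Gamma)Y|\le3|Y|$, so $|U^k\pm V^k|^2\le2\cdot9^k$. By (5), we also have $\frac1D\sum_e(\partial_ex)^2\le\|x\|^2$ for real $x$.

In the next step, we apply (C2) and (C3) only to images of some $X^k$, $k<K$, under maps of coefficient norm at most $3$. Each application thus incurs an error of at most

$$
\chi:=2\omega9^K=\Delta/(16n).
$$

**Contraction.** Fix $k<K$ and write $X=X^k=\bar X+Z$, where each row of $\bar X$ equals the average $x=\frac1D\sum_aX^a$. Let $Y=HX=\bar X+HZ$. Both $Z$ and $HZ$ sum to zero over colors, so they are orthogonal to $\bar X$. By (7),

$$
N(X)-N(X^{k+1})=d_1+d_2,\qquad d_1:=N(Z)-N(HZ),\quad d_2:=N(\Gamma Y).\tag{8}
$$

The matrix $\frac12I-H^2$ is positive semidefinite on sum-zero vectors. Applying (C2) to the image of $Z$ under its square root gives $N(HZ)\le\frac12N(Z)+\chi$. Therefore

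$$
N(HZ)\le d_1+2\chi,\qquad N(Z)\le2d_1+2\chi.\tag{9}
$$

Next, use the polynomial identity

$$
\sum_{e\in\mathcal C}z_e(\partial_ex)^2=\sum_{e\in\mathcal C}(\partial_ex)^2-\sum_e(1-z_e)(\partial_ex)^2+\sum_{e\notin\mathcal C}\big((1-z_e)\partial_ex\big)^2.
$$

Apply $\frac1D\widetilde{\mathbb E}$. The left side becomes $2N(\Gamma\bar X)$, and the three sums on the right are bounded as follows.

- For each monomial, its coefficients in $x$ form a sum-zero vector supported on $\mathcal R$. On such vectors, the difference of the two sides of (3) is a positive semidefinite form of norm at most one, and hence a sum of squares of linear forms. By (C2), the first sum is at least $(b+\Delta)N(\bar X)-\chi$.
- Since $x_v\in\mathcal P_v$, (C3) bounds the second sum above by $bN(\bar X)+\chi$.
- By (C2), the third sum is at least $-\chi$.

Consequently,

$$
\Delta N(\bar X)\le2N(\Gamma\bar X)+3\chi.\tag{10}
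$$

Since $\Gamma\bar X=\Gamma Y-\Gamma HZ$, the parallelogram identity, (7) and (C2) give

$$
N(\Gamma\bar X)=2d_2+2N(\Gamma HZ)-N(\Gamma Y+\Gamma HZ)\le2d_2+2N(HZ)+3\chi.\tag{11}
$$

Combining (9)–(11) yields $\Delta N(\bar X)\le4d_1+4d_2+17\chi$. Also, $N(Z)\ge-\chi$ gives $\Delta N(Z)\le N(Z)+\chi\le2d_1+3\chi$. Adding these bounds and using $d_2\ge-\chi$, we obtain $\Delta N(X)\le6(d_1+d_2)+22\chi$. By (8),

$$
N(X^{k+1})\le(1-\Delta/6)N(X^k)+4\chi.
$$

**Contradiction.** We have $N(X^0)=2$ and $(1-\Delta/6)^K\le1/n$. Hence

$$
N(X^K)\le\frac2n+\frac{24\chi}{\Delta}=\frac{7}{2n}.
$$

On the other hand, $\langle U^K,V^K\rangle=0$ and each row of $U^K+V^K$ sums to $2$, so

$$
N(X^K)=N(U^K+V^K)=\frac4n+N\Big(U^K+V^K-\frac2n\mathbf 1\Big)\ge\frac4n-\chi>\frac7{2n}.
$$

Here we used (C2) and the fact that centering does not increase the coefficient norm. This contradiction proves the lemma. ∎

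### Proof of Theorem 1

**Correctness.** Let $m$ be the message. Let $\widetilde{\mathbb E}_0$ evaluate polynomials at the indicator vector of $\mathcal C$. It satisfies (C1), and it satisfies (C2) with $\omega=0$.

A trace ending at a Byzantine worker $v$ has crossed an unclean link, so every element of $\mathcal P_v$ evaluates to zero. Thus (2) gives (C3) with $\omega=0$. Every clean route delivers $m$, so (C4) holds for $m$. By Lemma 2 applied to $\widetilde{\mathbb E}_0$, a clean route exists, and $m$ is among the delivered values.

For $m'\ne m$, (C4) forces the functional to vanish on all clean routes. By Lemma 2, the program for $m'$ is infeasible.

**Cost.** The links are computed by rational matrix inversion, flow decomposition and greedy coloring. There are at most $2(K+1)D\cdot1536^K=n^{O(1/\epsilon^2)}$ traces. The numbers of routes and monomials, and the larger order $J$ of the matrices in (C2) and (C3), are therefore $n^{O(1/\epsilon^2)}$. Each route has a simple path of length at most $2K/(\gamma\theta)$, which gives the round bound.

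Regard as free variables the monomial values not fixed by the equalities in (C1) and (C4). Changing each by at most $\omega/(2J)$ changes each matrix entry by at most $\omega/J$, and each matrix by at most $\omega$ in norm. The feasible region for $m$ therefore contains a cube of half-width $\omega/(2J)$ around $\widetilde{\mathbb E}_0$.

Every feasible region lies in the box given by (C1) and has an exact polynomial-time separation oracle, by Gaussian elimination. In polynomial time, the ellipsoid method either finds a feasible point or certifies that the volume is smaller than that of this cube (Grötschel, Lovász, and Schrijver 1988, Chapter 3). It thus accepts $m$ and no other value. ∎

### Proof of Theorem 2

**A covering argument.** Split the workers into a sender side containing $s$ and a receiver side containing $r$. Partition the edges between the sides into classes $\mathcal E_0$ and $\mathcal E_1$.

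Form a network with two copies $(v,0),(v,1)$ of every worker. Edges of $\mathcal E_1$ join copies with opposite indices, and all other edges join copies with equal indices. Run the program of $v$ at both its copies, give $(s,j)$ the message $j$, and let $o$ be the output of $(r,0)$. We claim:

> $(*)$ If $\mathcal B$ avoids $s,r$ and meets every edge of $\mathcal E_i$, there is an attack in which $s$ holds $1-i$ and $r$ outputs $o$.

Identify each benign $v$ on the receiver side with $(v,0)$, and each benign $v$ on the sender side with $(v,1-i)$. An edge between benign workers lies within a side or in $\mathcal E_{1-i}$, so it joins the chosen copies. All other edges at those copies correspond to Byzantine neighbors. The adversary simulates the remaining copies, which proves $(*)$. For randomized protocols, the claim holds in distribution.

We also need a spectral fact. If an unweighted graph on $R$ vertices has $k$ vertices adjacent to all others, its Laplacian gap is at least $k$. Indeed, the edges of its complement lie within $R-k$ vertices, so the complement's Laplacian has norm at most $R-k$. The two Laplacians add up to $RI$ on sum-zero vectors.

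**Part (a).** Take a clique on $\mathcal V\setminus\{s\}$. Join $s$ to two disjoint $k$-sets $A_0,A_1$ that avoid $r$, and give every edge weight $1/n$. Both $A_0$ and $A_1$ are $(k/n,k/n)$-admissible, by the spectral fact.

Let the sender side be $\{s\}$, and let $\mathcal E_i$ consist of the edges from $s$ to $A_i$. By $(*)$, the output has the same distribution under two attacks with different messages. One of them causes failure with probability at least $1/2$.

**A common step for (b) and (c).** It suffices to give a polynomial-time procedure that, given two formulas of which exactly one is satisfiable, identifies that one. To solve SAT, apply it to the two restrictions of a variable, keep the selected restriction, repeat, and check the final assignment. An arbitrary answer when both restrictions are satisfiable does no harm.

Our procedure builds a network and computes $o$, stopping every copy at the protocol's polynomial time bound. We use unnormalized weights. To obtain $W$, divide the weights, $\delta$ and $\gamma$ by twice the largest weighted degree and put the remaining mass on the diagonal.

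**Part (b).** It is NP-hard to distinguish 2-colorable 3-uniform hypergraphs from those that are not 4-colorable (Dinur, Regev, and Smyth 2005). Map the two formulas to disjoint hypergraphs $\mathcal H_0,\mathcal H_1$ by this reduction, and delete isolated vertices.

Create workers $s,r$, workers $x_v,y_v$ for each vertex $v$, and workers $p_h,q_h$ for each hyperedge $h$. Let $\ell$ be the number of these workers, and add two further sets $A_0,A_1$ of $\ell$ workers each. The edges are:

| Edges | Weight |
|---|---|
| All pairs within $A_0$ and within $A_1$ | $2$ |
| Each worker of $A_0\cup A_1$ to each worker outside $A_0\cup A_1$ | $1/\ell$ |
| $sp_h$ and $rq_h$ | $2$ |
| $p_hx_v$ and $q_hy_v$, for $v\in h$ | $\epsilon/2$ |
| $x_vy_v$ | $\epsilon$ |

Set $\gamma=1$ and $\delta=1+\epsilon<2$. The receiver side consists of $r$ and all $y_v,q_h$. The class $\mathcal E_i$ consists of the edges from $A_i$ to that side and the edges $x_vy_v$ for vertices $v$ of $\mathcal H_i$.

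Suppose $\mathcal H_i$ is 2-colorable and $\mathcal H_{1-i}$ is not 4-colorable. We first show that the instance is $\delta$-solvable. A set that avoids $s,r$ and has $\delta_{\max}\le\delta$ contains no $p_h$ or $q_h$. It contains all or none of each $A_j$, and it cannot contain both.

If two such sets $\mathcal B,\mathcal B'$ separate $s$ from $r$, they cover $A_0\cup A_1$, so each contains exactly one $A_j$. The constraints at $p_h$ and $q_h$ then prevent either set from containing all three $x_v$, or all three $y_v$, of a hyperedge.

For $v\in h$, the path $s,p_h,x_v,y_v,q_h,r$ must be cut. Hence one of $x_v\in\mathcal B$, $y_v\in\mathcal B$, $x_v\in\mathcal B'$, $y_v\in\mathcal B'$ holds. Coloring $v$ by the first alternative that holds gives a proper 4-coloring of $\mathcal H_{1-i}$, a contradiction.

Now take a proper red–blue coloring of $\mathcal H_i$, and let

$$
\mathcal B=A_i\cup\{x_v:v\text{ red}\}\cup\{y_v:v\text{ blue}\}.
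$$

Workers of $A_{1-i}$ see Byzantine weight at most $1$, and all other benign workers see at most $1+\epsilon$. The $\ell$ workers of $A_{1-i}$ are joined to all other benign workers with weight at least $1/\ell$, so the gap is at least $1$. Thus $\mathcal B$ is admissible and meets every edge of $\mathcal E_i$. By $(*)$, $o=1-i$, which identifies $i$.

**Part (c).** Let $k=4C$. A label cover instance is a bipartite graph with a set of allowed label pairs in $[q]^2$ for each edge. There is a constant $q$ for which it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies less than a $1/k^2$ fraction of the edges (Arora et al. 1998; Raz 1998). Adding unused labels, assume $q>k$. Map the formulas to disjoint instances $\mathcal I_0,\mathcal I_1$.

Besides $s$ and $r$, create a worker $(u,Z)$ for each vertex $u$ and each $Z\subseteq[q]$ with $|Z|\ge k$. Add these edges:

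- If $|Z|>k$, join $(u,Z)$ to each *child* $(u,Z\setminus\{a\})$, $a\in Z$, with weight $1$.
- Join the *root* $(u,[q])$ with weight $k$ to $s$ if $u$ is a left vertex, and to $r$ otherwise.
- For each edge $uv$ of $\mathcal I_j$ and $|Z|=|Z'|=k$, join $(u,Z)$ to $(v,Z')$ with weight $1/n$ if $Z\times Z'$ contains no allowed pair. These edges form $\mathcal E_j$.

Workers of left vertices lie on the sender side, and the others lie on the receiver side. Set $\delta=2$. Suppose $\mathcal I_i$ is satisfiable and $\mathcal I_{1-i}$ has value below $1/k^2$.

Take two sets that avoid $s,r$ and have $\delta_{\max}\le C\delta=k/2$. Both avoid all roots. A worker outside both sets with $|Z|>k$ has more than $k$ children, so one child is also outside both. For each vertex $u$ of $\mathcal I_{1-i}$, we can therefore descend from the root to some $(u,Z_u)$ with $|Z_u|=k$ while avoiding both sets.

If no two of these workers were adjacent, independent uniform labels from the sets $Z_u$ would satisfy each edge with probability at least $1/k^2$, which is impossible. Hence a path from $s$ to $r$ through the workers of $\mathcal I_{1-i}$ avoids both sets. The instance is $C\delta$-solvable.

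Finally, let $(a_u)$ satisfy $\mathcal I_i$, and put $\mathcal B=\{(u,Z):u\in\mathcal I_i,\ a_u\notin Z\}$. This set meets every edge of $\mathcal E_i$. A benign worker has no Byzantine parent and at most one Byzantine child, so $\delta_{\max}\le2$. Each benign $(u,Z)$ is connected to its root, and the path found above connects $s$ to $r$. The benign graph is thus connected, and $(*)$ gives $o=1-i$. ∎

### Proof of Theorem 3

By Theorem 1, RTD provides exact channels between benign workers. When the sender is Byzantine, the decoder still terminates within its time bound, and its output can be regarded as the message sent. The workers therefore operate as on a complete network. Agreement gives a common list with exact benign entries, and hence common iterates.

Let $\bar g$ be the mean of the benign entries and $\varrho=\max_{i\in\mathcal R}\|g_i-\bar g\|$. The selected ball has radius at most $2\varrho$, and the selected index set $S$ contains a benign worker. Every selected entry is therefore within $5\varrho$ of $\bar g$. Since $|S\setminus\mathcal R|\le\bar B$ and $|\mathcal R\setminus S|\le\bar B$,

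$$
\|\hat g-\bar g\|=\frac1{n-\bar B}\Big\|\sum_{j\in S\setminus\mathcal R}(g_j-\bar g)-\sum_{j\in\mathcal R\setminus S}(g_j-\bar g)\Big\|\le\frac{6\bar B\varrho}{n-\bar B}\le9\beta\varrho.
$$

Condition on $x^t$, and let $\mu=\max_{i\in\mathcal R}\|g_i-\nabla f_i(x^t)\|$, so that $\varrho\le\zeta+2\mu$. An average of $M$ independent centered Euclidean vectors of norm at most $\sigma$ has norm at least $u$ with probability at most $2e^{-Mu^2/(2\sigma^2)}$ (Pinelis 1994, Theorem 3.5). A union bound and integration give $\mathbb E\mu^2\le2\sigma^2(1+\ln 2n)/M$. Also, $\mathbb E\|\bar g-\nabla f(x^t)\|^2\le\sigma^2/(RM)$. Thus

$$
\mathbb E\|\hat g-\nabla f(x^t)\|^2\le\frac{2\sigma^2}{RM}+162\beta^2\Big(2\zeta^2+\frac{16\sigma^2(1+\ln2n)}{M}\Big).
$$

By $L$-smoothness,

$$
f(x^{t+1})\le f(x^t)-\frac1{2L}\|\nabla f(x^t)\|^2+\frac1{2L}\|\hat g-\nabla f(x^t)\|^2.
$$

Taking expectations and summing over $t$ proves (4). ∎
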